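# Time-sharing fractional flows with $O(w\log^3 m)$ switches per edge on graphs of treewidth $w$

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional circulation is an average of its integral roundings, so it can be realized exactly by running roundings one after another. On a graph with $m$ edges, the usual decomposition only guarantees that each edge switches value at most $m$ times. We ask how few switches per edge suffice, and show that the answer depends on the structure of the graph.

Two switches suffice for every circulation exactly when the graph is planar, and $O(\log m)$ suffice on any fixed orientable surface. For arbitrary graphs we give a cycle-cancelling algorithm that switches every edge $O(\sqrt m\log^2 m)$ times. We then refine it to $O(w\log^3 m)$ switches per edge on graphs of treewidth $w$. The last two bounds are optimal in the worst case up to their logarithmic factors. All bounds hold for arbitrary real flow values.

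## 1 Introduction

Flow rounding replaces a fractional circulation by an integral one, moving the value of each edge to its floor or its ceiling. [Kang and Payor, 2015] do this by cancelling cycles. They observe that choosing the direction of each cancellation at random preserves every edge's flow in expectation.

A network that operates over a period of time can do better than an expectation. It can run several roundings in succession, so that every edge carries exactly its fractional value on average. The price is that edges must be switched between their two values. We study the smallest number $\sigma(G)$ such that every circulation on a graph $G$ can be realized with no edge switching more than $\sigma(G)$ times.

The closest earlier work is the open shop algorithm of [Gonzalez and Sahni, 1976]. It runs a matching until some edge has used up its time, and then repairs the matching along an augmenting path. For circulations this method gives $\sigma(G)\le m$. [Fleischer and Orlin, 2000] also convert fractional flows into sequences of integral ones.

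Counting the roundings in the sequence cannot give much more, since a generic circulation needs more roundings than the dimension of the cycle space. We know of no published $o(m)$ bound per edge for general graphs. We prove the following.

| Graphs with $m$ edges | Upper bound on $\sigma(G)$ | Lower bound |
|---|---|---|
| planar | $2$ | $\sigma(G)\ge3$ for every nonplanar graph |
| orientable genus $g\ge1$ | $O(g4^g\log m)$ | $\Omega(\sqrt g)$ for some graphs |
| arbitrary | $O(\sqrt m\log^2 m)$ | $\Omega(\sqrt m)$ for some graphs |
| treewidth $w\ge 1$ | $O(w\log^3 m)$ | $\Omega(w)$ for some graphs |

The planar upper bound follows directly from the classical description of planar flows by face potentials [Hassin, 1981; Khuller et al., 1993]. The genus bound combines this description with integer centerpoints, as used in optimization by [Basu and Oertel, 2017].

The last two rows come from one lemma, which says that few repairs can need a long path. Its proof attaches a space of bilinear forms to the graph and shows that each long repair lowers the dimension of that space substantially. Counting dimensions of products of generic vectors is an idea from representative sets [Lovász, 1977; Kratsch and Wahlström, 2012]. We also use a cut-improvement network like that of [Andersen and Lang, 2008], region growing [Leighton and Rao, 1999], and the reweighting method of [Chazelle and Welzl, 1989].

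It is enough to treat circulations, because a source–sink flow becomes one when a return edge is added. Section 2 gives definitions and the main lower bound. Sections 3 and 4 treat planar and embedded graphs. Section 5 presents the cycle-cancelling algorithm. Section 6 sharpens it for small treewidth and applies it to open shops.

## 2 Background

### 2.1 Roundings and schedules

Fix an orientation of $G=(V,E)$ and let $m=|E|\ge2$. Parallel edges are allowed. A *circulation* is a vector $f\in\mathbb R^E$ with zero net outflow at every node. Let $P(f)$ be the set of circulations $z$ with $\lfloor f\rfloor\le z\le\lceil f\rceil$. A *rounding* of $f$ is an integral point of $P(f)$. By the integrality theorem for flows, $P(f)$ is the convex hull of the roundings.

A *schedule* for $f$ is a step function $X(t)$ on $0\le t<1$, with finitely many steps, whose values are roundings of $f$ and which satisfies
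$$\int_0^1X(t)\,dt=f .$$
An edge $e$ *switches* whenever $X_e(t)$ changes. We define $\sigma(G)$ as the least $k$ such that every circulation on $G$ has a schedule in which each edge switches at most $k$ times. It does not depend on the orientation.

Components can be scheduled independently. So can loops, with one switch each. We therefore assume that there are no loops or isolated nodes.

### 2.2 Minors and a lower bound

**Lemma 1.** *If $H$ is a minor of $G$, then $\sigma(H)\le\sigma(G)$.*

*Proof.* Extend a circulation on $H$ to $G$ by putting zero on deleted edges and the values forced by conservation on the contracted forest. A schedule for the extension restricts to a schedule on $H$. $\square$

**Theorem 1.** *For every $k\ge2$ there is a graph $H_k$ with $2k+2$ nodes, $(k+1)^2$ edges and treewidth at most $k+1$ such that $\sigma(H_k)\ge k$. Moreover, $\sigma(G)\ge k$ whenever $G$ has a $K_{2k+2}$ minor.*

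*Proof.* The nodes are $s,t,u_1,\dots,u_k,v_1,\dots,v_k$. Put flow $1/k$ on the $2k$ *outer* edges $(s,u_i)$ and $(v_j,t)$, flow $1/k^2$ on every edge $(u_i,v_j)$, and flow $1$ on $(t,s)$. Deleting the nodes $u_i$ leaves a tree, which gives the treewidth bound.

The roundings are the $k^2$ cycles $s,u_i,v_j,t$. A schedule must use all of them, since each is the only rounding that uses its middle edge. Passing from one to another switches at least two outer edges. So some outer edge switches at least $2(k^2-1)/(2k)>k-1$ times.

The last claim follows from Lemma 1, as $H_k$ is a subgraph of $K_{2k+2}$. $\square$

The genus of a graph is at most its number of edges. Theorem 1 therefore gives all three asymptotic lower bounds in the table.

## 3 Rounding with two switches per edge

### 3.1 Preliminaries

Let $G$ be connected and cellularly embedded in an orientable surface of genus $g$. For a function $\pi$ on the faces, define the circulation
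$$(\delta\pi)_e=\pi(\mathrm{left}(e))-\pi(\mathrm{right}(e)).$$

We use a standard consequence of the tree–cotree decomposition [Eppstein, 2003; Chambers et al., 2012]. There are $2g$ cycles in the dual graph, each crossing every edge at most once, with the following properties. Let $h(z)\in\mathbb R^{2g}$ list the net flows of a circulation $z$ across these cycles. Then:

- $h$ maps the integral circulations onto $\mathbb Z^{2g}$.
- $h(z)=0$ if and only if $z=\delta\pi$ for some $\pi$.

We call $h(z)$ the *class* of $z$. In the plane, every circulation has class zero.

### 3.2 Algorithm

**Lemma 2.** *A circulation $z$ with integral class has a schedule with at most two switches per edge.*

*Proof.* Choose an integral circulation $Z$ of the same class and write $z=Z+\delta\pi$. Set
$$X(t)=Z+\delta\lfloor\pi+t\rfloor .$$
For real $a$ and $b$, the difference $\lfloor a+t\rfloor-\lfloor b+t\rfloor$ is the floor or the ceiling of $a-b$. On $[0,1)$ it has mean $a-b$ and changes at most twice. $\square$

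**Theorem 2.** *$\sigma(G)\le2$ if and only if $G$ is planar.*

*Proof.* Lemma 2 handles planar graphs. By Lemma 1 and Wagner's theorem, it remains to rule out $K_5$ and $K_{3,3}$.

Let $d$ be the dimension of the cycle space. Choose a circulation that is not in the affine hull of any $d$ integral circulations. This excludes only countably many proper affine subspaces. Any schedule for it uses at least $d+1$ distinct roundings.

Close the schedule into a cyclic sequence. There are at least $d+1$ changes, and each one switches all the edges of some cycle. This gives at least $7\cdot3=21$ switches in $K_5$, and at least $5\cdot4=20$ in $K_{3,3}$.

In a cyclic sequence each edge switches an even number of times. So an edge with at most two switches still has at most two after the schedule is closed. That would allow only $20$ switches in $K_5$ and $18$ in $K_{3,3}$. $\square$

## 4 Rounding with $O(g4^g\log m)$ switches per edge

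On a surface, we split a circulation into a few parts of integral class. We use the following theorem of [Doignon, 1973]. If every subfamily of at most $2^d$ members of a finite family of convex sets in $\mathbb R^d$ has a common integer point, then the whole family has one.

**Theorem 3.** *If $G$ has orientable genus $g\ge1$, then $\sigma(G)\le3+6g4^g\ln(m+1)$.*

*Proof.* We may assume that $G$ is connected and cellularly embedded. Let $H(f)$ be the set of classes of the roundings of $f$. Each coordinate takes at most $m+1$ values, so $|H(f)|\le(m+1)^{2g}$.

Call a subset of $H(f)$ *large* if it has more than $(1-4^{-g})|H(f)|$ elements. Any $4^g$ large subsets have a common element. By Doignon's theorem, some integer point $h_0$ lies in the convex hull of every large subset. In particular, $h_0$ is the class of a point of $P(f)$.

By compactness, there is a largest $\mu\in[0,1]$ for which we can write
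$$f=\mu z+(1-\mu)f',\qquad z,f'\in P(f),\quad h(z)=h_0 .$$
Spend a $\mu$ fraction of the time on $z$, using Lemma 2. If $\mu<1$, repeat the procedure on $f'$ in the remaining time. Roundings of $z$ and of $f'$ are also roundings of $f$.

Suppose that $\mu<1$ and that some $z'\in P(f')$ has class $h_0$. The circulation $z'$ agrees with $f'$ wherever $f'$ is integral. Hence $(f'-\varepsilon z')/(1-\varepsilon)\in P(f')$ for small $\varepsilon>0$. Combining this share of $z'$ with $z$ would increase $\mu$, a contradiction.

Thus $h_0$ lies outside the convex hull of $H(f')$, and so $|H(f')|\le(1-4^{-g})|H(f)|$. There are therefore at most $1+2g4^g\ln(m+1)$ rounds. An edge switches at most twice within a round and at most once between rounds. $\square$

## 5 Rounding with $O(\sqrt m\log^2 m)$ switches per edge

### 5.1 Preliminaries

Put $x=f-\lfloor f\rfloor$. Discard the edges on which $f$ is integral, and any nodes that become isolated. Roundings now correspond to $0/1$ vectors $X$ with the same net outflows as $x$.

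- The *owner* of an edge $e$ is its tail if $X_e=0$ and its head if $X_e=1$.
- The *arc* of $e$ points from its owner to its other end.
- A node $y$ owns $n_y$ edges, where $n_y$ is its out-degree minus its net outflow. This number is the same for every rounding.

Flipping the edges of a directed cycle of arcs gives another rounding. Conversely, the edges on which two roundings differ form edge-disjoint directed cycles.

A *run* starts from a rounding with all edges *free*. In each *step*, a free edge $e$ is selected, say with arc $(v,u)$, together with a path of free arcs from $u$ to $v$. The resulting cycle is flipped, and $e$ is *frozen* with owner $u$. Frozen edges never change again, so a run has at most $m$ steps.

### 5.2 Algorithm

The algorithm has a parameter $\eta>0$, chosen in Section 5.5.

1. Start from any rounding. Give each edge length $1$, an allowance of $x_e$ time at value $1$, and an allowance of $1-x_e$ time at value $0$.
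2. Hold the current rounding until some edge $e$ has no allowance left at its current value. Stop if the time is $1$.
3. Let $(v,u)$ be the arc of $e$. Perform a step using a shortest path of free arcs from $u$ to $v$.
4. Multiply the length of each edge of the path by $1+\eta$, and return to line 2.

The path in line 3 always exists. At time $t<1$, divide the remaining allowances at value $1$ by $1-t$. This gives a vector in $[0,1]^E$ with the same net outflows as $x$. It equals $X$ on the frozen edges and $1-X_e$ on $e$. Any rounding of it therefore differs from $X$ by cycles of free arcs, one of which contains $e$.

Simultaneous events are handled one at a time, and roundings held for zero time are omitted. At time $1$ all allowances have been used exactly, so the output is a schedule.

### 5.3 Long paths and saturated cuts

The analysis applies to any run, with any nonnegative edge lengths. The lengths may change between steps.

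Let $\lambda_i$ be the distance from $u$ to $v$ along free arcs just before step $i$. Choose *budgets* $\beta_y>0$ such that, at every step, the edges incident to $y$ have total length at most $\beta_y$. Put $\beta=\sum_y\beta_y$, so that $\lambda_i\le\beta$.

Fix $0<\lambda\le\beta$, and call step $i$ *long* if $\lambda_i\ge\lambda$. Set
$$\kappa=\frac4\lambda\ln\frac{8\beta}{\lambda},\qquad t_y=\lceil q\kappa\beta_y\rceil,$$
where $q$ is an integer large enough that $q\kappa\beta_y\ge1$ for every $y$. For a node set $S$ we write $t(S)=\sum_{y\in S}t_y$, and likewise for other node weights.

**Lemma 3.** *Just before a long step, there are a node set $A$ and integers $0\le\varphi_a\le q$, one for each free arc $a$ other than that of $e$, such that:*

1. *the net outflow of $\varphi$ at each node $y$ has absolute value at most $t_y$;*
2. *$\varphi_a=q$ on arcs leaving $A$, and $\varphi_a=0$ on arcs entering $A$;*
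3. *$u\in A$ and $v\notin A$.*

*Proof.* Only the free arcs other than that of $e$ are used in this proof. Let $A_0$ be the set of nodes at distance less than $\lambda/2$ from $u$. Give every arc capacity $q$. Join a source to each $y\in A_0$, and join each $y\notin A_0$ to a sink, with capacity $t_y$ in both cases.

Let $\varphi$ be an integral maximum flow, and let $A$ be the source side of a minimum cut. Properties 1 and 2 follow. The set $A$ minimizes
$$t(A_0\setminus A)+t(A\setminus A_0)+q\cdot\#\{\text{arcs leaving }A\}. \tag{1}$$

Suppose that $u\notin A$. Write $d(y)$ for the distance from $u$ to $y$. For $0\le r<\lambda/2$, let
$$R_r=\{y\notin A: d(y)\le r\}.$$
This is a nonempty subset of $A_0$. Let $k(r)$ count the arcs from $R_r$ to nodes $y$ with $d(y)>r$.

Adding $R_r$ to $A$ lowers the first term of (1) by $t(R_r)$ and creates at most $k(r)$ new leaving arcs. Minimality gives
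$$q\,k(r)\ge t(R_r)>0. \tag{2}$$
Writing $\ell_a$ for the length of arc $a$, define the continuous, piecewise linear function
$$F(r)=\sum_{a=(y,y'),\ y\notin A}\min\bigl(\ell_a,\max(0,r-d(y))\bigr).$$
Each arc counted by $k(r)$ contributes $1$ to the right derivative $F'(r)$. Also $F(r)\le\sum_{y\in R_r}\beta_y$. Since $k(r)$ is an integer, (2) gives
$$F'(r)\ge\max(1,\kappa F(r))\qquad\text{for }0\le r<\lambda/2 .$$
Hence $F(\lambda/4)\ge\lambda/4$, and $F(\lambda/2)\ge(\lambda/4)\exp(\kappa\lambda/4)=2\beta$. But $F\le\beta$, so $u\in A$.

Now suppose that $v\in A$. For $0\le r<\lambda/2$, let $R_r$ instead be the set of nodes of $A$ whose distance *to* $v$ is at most $r$. This set is nonempty, and it is disjoint from $A_0$ because the step is long. Removing it from $A$ lowers the second term of (1) by $t(R_r)$. Every new leaving arc enters $R_r$ from a node whose distance to $v$ exceeds $r$. The same calculation with all arcs reversed, summing over arcs with head in $A$, gives the same contradiction. $\square$

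### 5.4 Counting long steps

Let $N(\lambda)$ be the number of long steps, and put $c_y=\min(t_y,\,q\deg y)$. For a node set $R$, let $\partial R$ be the set of edges with exactly one end in $R$.

**Lemma 4.** *For every partition $\mathcal R$ of the nodes,*
$$N(\lambda)\le\sum_{R\in\mathcal R}\Bigl(|\partial R|+\frac{c(R)}q\Bigr)^2 .$$

*Proof.* We define a nonnegative potential that never increases and that drops by at least $q^2$ in each long step.

**The matrix.** Let $M$ have $q$ rows for each edge and $qn_y+c_y$ ordered columns for each node $y$. A position in a row of an edge and a column of $y$ is *allowed* if the edge is free and incident to $y$, or is frozen and owned by $y$. Let $\Pi$ be the set of allowed positions. Put distinct indeterminates in these positions and zeros elsewhere. We work over the field of rational functions in all the indeterminates.

Call the first $qn_y$ columns of $y$ *basic*, and the first $\max(0,qn_y-c_y)$ *mandatory*. The basic columns form a square matrix $M_B$. The current rounding matches the rows of every edge to basic columns of its owner. This matching contributes a monomial to $\det M_B$ that cannot cancel. Thus $M_B$ is nonsingular throughout the run.

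**The potential.** Define
$$U(M)=\{\alpha:\alpha M\text{ vanishes on the mandatory columns}\},\qquad W(M)=\{\gamma:M\gamma=0\}.$$
Each position $(i,j)$ gives a bilinear form $(\alpha,\gamma)\mapsto\alpha_i\gamma_j$ on $U(M)\times W(M)$. Let $D(M,\Pi)$ be the dimension of the span of the forms given by positions in $\Pi$. This is the potential.

**It never increases.** A step replaces $(M,\Pi)$ by $(M',\Pi')$. It removes the positions in the rows of $e$ and the columns of $v$, and sets their entries to zero.

The space $U(M)$ has a basis consisting of the rows of $M_B^{-1}$ indexed by the basic columns that are not mandatory. The space $W(M)$ has one basis vector for each nonbasic column $M_j$. It equals $1$ at $j$, equals $-M_B^{-1}M_j$ on the basic columns, and is zero elsewhere.

In these bases, $D(M,\Pi)$ is the rank of a matrix whose entries are polynomials divided by powers of $\det M_B$. Since $\det M'_B\ne0$, setting indeterminates to zero is valid in this matrix, and it cannot raise the rank. Therefore
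$$D(M,\Pi)\ \ge\ D(M',\Pi)\ \ge\ D(M',\Pi'). \tag{3}$$

**A long step lowers it by at least $q^2$.** Take $A$ and $\varphi$ from Lemma 3. Assign the rows of every edge to its owner before the step. Then, for each free arc $a$ other than that of $e$, move $\varphi_a$ of its rows to its other end.

Node $y$ now holds some number $r_y\ge0$ of rows, with $|r_y-qn_y|\le c_y$. Let $C$ consist of the first $r_y$ columns of each node $y$. Then $C$ contains all the mandatory columns. The assignment shows that the square matrix $M_C$ is nonsingular.

By property 2, the nodes of $A$ hold exactly the rows of the edges inside $A$ and of the frozen edges owned by nodes of $A$. They hold no row of $e$. In $M'$, all the rows they hold are supported on columns of $A$. So are the $q$ rows of $e$, whose owner is now $u$. Together these rows outnumber the columns of $A$ in $C$ by $q$.

Consequently the left kernel $U_0$ and the right kernel $W_0$ of $M'_C$ both have dimension at least $q$. We have $U_0\subseteq U(M')$. After extending vectors by zeros, we also have $W_0\subseteq W(M')$. We now restrict the bilinear forms to $U_0\times W_0$.

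*Every form from $\Pi'$ restricts to zero.* Let $(i,j)\in\Pi'$, $\alpha\in U_0$ and $\gamma\in W_0$. If $j\notin C$, then $\gamma_j=0$. Otherwise, differentiate the identity $M'_C\gamma=0$ with respect to the indeterminate at $(i,j)$, and multiply on the left by $\alpha$. Since $\alpha M'_C=0$, the result is $\alpha_i\gamma_j=0$.

*The forms from $\Pi\setminus\Pi'$ span all bilinear forms on $U_0\times W_0$.* A vector of $U_0$ that vanishes on the rows of $e$ lies in the left kernel of $M_C$, and so is zero. The coordinates in those rows therefore span the dual space of $U_0$. In the same way, the coordinates in the columns of $v$ span the dual space of $W_0$. Their products span all bilinear forms.

Restriction thus has rank at least $q^2$ on the span of the forms from $\Pi$, and it annihilates the span of those from $\Pi'$. Hence $D(M',\Pi)\ge D(M',\Pi')+q^2$. By (3), the potential drops by at least $q^2$.

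**Its initial value.** Consider a part $R$ with $I$ internal edges. Then $I\le n(R)\le I+|\partial R|$.

The restriction of $\gamma\in W(M)$ to the $qn(R)+c(R)$ columns of $R$ satisfies the $qI$ equations given by the internal edges. These equations are independent, because $M$ has full row rank. Such restrictions therefore form a space of dimension at most $q|\partial R|+c(R)$.

The restriction of $\alpha\in U(M)$ to the $q(I+|\partial R|)$ rows of edges touching $R$ satisfies one equation for each mandatory column of $R$. There are at least $qn(R)-c(R)$ such columns, and they are independent. These restrictions also form a space of dimension at most $q|\partial R|+c(R)$.

The allowed positions in columns of $R$ therefore contribute at most $(q|\partial R|+c(R))^2$ to the potential. Sum over the parts and divide by $q^2$. $\square$

### 5.5 The number of switches

Since $t_y\le2q\kappa\beta_y$, we have
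$$\frac{c(V)}q\le s(\lambda):=\frac{8\beta}{\lambda}\ln\frac{8\beta}{\lambda}. \tag{4}$$

**Corollary 1.** *Every run satisfies $\sum_i\lambda_i=O(\beta\sqrt m\log m)$.*

*Proof.* The partition with one part gives $N(\lambda)\le s(\lambda)^2$, and always $N(\lambda)\le m$. With $\lambda_0=\beta(\log m)/\sqrt m$,
$$\sum_i\lambda_i=\int_0^\beta N(\lambda)\,d\lambda\le m\lambda_0+O\Bigl(\frac{\beta^2\log^2m}{\lambda_0}\Bigr)=O(\beta\sqrt m\log m).\qquad\square$$

The growing lengths in the algorithm turn a bound on total distance into a bound for each edge.

**Lemma 5.** *Suppose that $K\ge1$ and that every run on the graph, with any lengths and budgets, satisfies $\sum_i\lambda_i\le K\beta$. Then the algorithm with $\eta=1/(4K)$ switches each edge $O(K\log m)$ times.*

*Proof.* Let $L$ be the final total length. Lengths only grow, so we can take $\beta_y$ to be the final total length of the edges at $y$. Then $\beta=2L$. Step $i$ increases the total length by $\eta\lambda_i$. Hence
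$$L\le m+2\eta KL=m+L/2,$$
and $L\le2m$. An edge used by $k$ paths has final length $(1+\eta)^k\le2m$, so $k=O(K\log m)$. It switches at most once more, when it is frozen. $\square$

**Theorem 4.** *Every graph with $m$ edges has $\sigma(G)=O(\sqrt m\log^2m)$.*

*Proof.* Combine Corollary 1 and Lemma 5. $\square$

## 6 Rounding with $O(w\log^3 m)$ switches per edge

Section 5 applied Lemma 4 with a single part. When the treewidth is small, we can use many parts with small boundaries. The bound on the number of long steps then becomes linear in $s(\lambda)$.

### 6.1 $k$-layouts

A *$k$-layout* of a graph places its nodes at the vertices of a tree of maximum degree three, subject to two conditions:

- Each tree edge separates the ends of at most $k$ graph edges.
- The nodes placed at any one tree vertex have total degree at most $4k$.

A layout remains valid when graph edges are deleted.

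**Lemma 6.** *A graph with $m$ edges and treewidth $w$ is a minor of a graph that has $O(m^2)$ edges and a $(w+1)$-layout.*

*Proof.* Take a tree decomposition of width $w$ with $O(m)$ bags. By duplicating bags, we may assume that the tree has maximum degree three, and that each graph edge is assigned to its own bag containing both its ends. There are still $O(m)$ bags.

Make a copy of each node in every bag that contains it, and join copies of the same node in adjacent bags. Place each original edge between the two copies in its assigned bag. Every copy has degree at most four, and each tree edge is crossed by at most $w+1$ edges. Contracting the edges between copies recovers the original graph. The number of edges is $O(mw)=O(m^2)$. $\square$

**Lemma 7.** *On a graph with a $k$-layout, every run satisfies $N(\lambda)=O(k\,s(\lambda))$.*

*Proof.* Write $s=s(\lambda)$. If $s\le k$, the bound $N(\lambda)\le s^2$ suffices. So assume that $s>k$.

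Give node $y$ weight $c_y/q\le\deg y$. Each tree vertex then carries weight at most $4k$. By (4), the total weight is at most $s$.

Root the tree. Repeatedly mark a lowest vertex whose remaining subtree has weight at least $k$, and set that subtree aside. This marks at most $s/k$ vertices. Also mark the lowest common ancestors of all pairs of marked vertices, which at most doubles their number.

Deleting the marked vertices leaves $O(s/k)$ components. Each has weight less than $k$ and is adjacent to at most two marked vertices.

Partition the graph nodes according to these components and the individual marked vertices. There are $O(s/k)$ parts. Each has $c(R)/q\le4k$ and $|\partial R|\le3k$. Lemma 4 gives $N(\lambda)=O((s/k)k^2)=O(ks)$. $\square$

### 6.2 Algorithm

Given a tree decomposition, the algorithm has three steps.

1. Build the graph of Lemma 6, and extend the circulation to it as in Lemma 1.
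2. Run the algorithm of Section 5.2 on this graph.
3. Restrict the resulting schedule to the original edges.

After the initial rounding, it makes at most one shortest-path computation per edge of the expanded graph. The matrices of Section 5.4 occur only in the analysis.

**Theorem 5.** *Every graph with $m$ edges and treewidth $w\ge1$ has $\sigma(G)=O(w\log^3m)$.*

*Proof.* Let $m'=O(m^2)$ be the number of edges of the expanded graph. By Lemma 7 and the bound $N(\lambda)\le m'$, every run on it satisfies
$$\sum_i\lambda_i\le\beta+\int_{\beta/m'}^{\beta}O\Bigl(\frac{w\beta\log m}{\lambda}\Bigr)d\lambda=O(\beta w\log^2m).$$
Apply Lemma 5 with $K=O(w\log^2m)$. $\square$

By Theorem 1, the dependence on $w$ cannot be improved by more than logarithmic factors. We have not determined how many of the logarithms are needed, or whether the genus bound can be made polynomial in $g$. Nor do we know whether excluding an arbitrary fixed minor makes $\sigma$ polylogarithmic.

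### 6.3 Example

A preemptive open shop is a bipartite graph of jobs and machines. Each edge is an operation with a positive duration, and there is at most one operation per job–machine pair. The operations running at any moment must form a matching. The optimal makespan $T$ is the largest total duration at a job or a machine [Gonzalez and Sahni, 1976].

**Corollary 2.** *Consider an open shop whose graph has $n$ nodes, $m$ operations and treewidth $w$.*

1. *Some optimal schedule interrupts each operation $O(\min(w\log^3m,\ \sqrt m\log^2m))$ times.*
2. *Some optimal schedule has $O(n\sqrt m\log n)$ interruptions in total.*

*Proof.* Direct each operation from its job to its machine, with flow equal to its duration divided by $T$. Complete this to a circulation by adding a source joined to the jobs, a sink joined from the machines, and a return edge. The new graph has $O(m)$ edges and treewidth at most $w+2$. At most one unit passes through each job or machine, so every rounding selects a matching. Part 1 follows from Theorems 4 and 5.

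For part 2, run the algorithm with length $1$ on the operations currently running and length $0$ on all other edges. The budgets $\beta_y=1$ are valid, so Corollary 1 gives $\sum_i\lambda_i=O(n\sqrt m\log m)$. Away from the source and the sink, a simple path alternates between running and idle operations. Step $i$ therefore switches $2\lambda_i+O(1)$ edges. The claim follows because $m\le n^2$. $\square$

The direct analysis of the Gonzalez–Sahni method gives $O(m)$ interruptions per operation and $O(nm)$ in total. For a dense shop, part 2 lowers the total from $O(n^3)$ to $O(n^2\log n)$.
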